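# Eigenvector Approximation via Interacting Random Walks: A Sharp Threshold at Three Quarters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doshi and Eun proposed interacting random walks for approximating the Fiedler vector of a graph that can only be explored, and raised the possibility of reaching higher eigenvectors in the same way. We determine, for worst-case graphs, how far up the spectrum walkers can go while seeing only a polynomially small fraction of the graph. Consider a weighted graph on $N$ nodes in which every set of at most $N^\eta$ nodes has Dirichlet eigenvalue at least $\Lambda$. For every $\varrho<3/4$, we construct an interacting walk system that approximates all Laplacian eigenpairs with eigenvalue at most $\varrho\Lambda$ using $N^{1-c}$ short walks. No bound on the degrees and no cluster structure is assumed. In particular, a mildly delocalized Fiedler vector can be approximated whenever $\lambda_2/\lambda_3$ is bounded away from $3/4$ from below. The threshold $\frac34\Lambda$ is exact. For every $\varrho>3/4$, we construct graphs from hyperbolic surfaces on which every adaptive algorithm needs $N^{1-o(1)}$ queries, even to detect that $\lambda_2\le\varrho\Lambda$.

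## 1 Introduction

The eigenvectors at the bottom of the spectrum of a graph Laplacian, beginning with the Fiedler vector [10], describe the large-scale shape of a graph and are the input to spectral partitioning. Power iterations compute them by reading every edge. Markov Chain Monte Carlo, by contrast, extracts information about the leading eigenvector from a walk that may visit a tiny part of the graph.

Doshi and Eun [9] sought a similar method for the second eigenvector. They let two groups of walkers kill each other and relocate, and showed that the difference of the two densities aligns with the Fiedler vector in the fluid limit. A related particle system appears in [6]. Their analysis fixes the graph and sends the number of walkers to infinity, although their simulations succeed with far fewer walkers than nodes. This leaves two questions. Can walkers find higher eigenvectors? And when can they do so without exploring essentially the whole graph?

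The closest results come from property testing. Building on collision counting [13, 8], Chiplunkar et al. [7] test clusterability of bounded-degree graphs with about $N^{1/2+O(\varphi_{\rm out}/\varphi_{\rm in}^2)}$ queries, when this ratio of conductances is a small constant. They also prove a lower bound of $N^{1/2+\Omega(\varphi_{\rm out})}$. Gluch et al. [11] give access to the spectral embedding of such graphs at a similar cost, and Shen et al. [18] reduce the memory. These results need a large gap and do not locate the point at which sublinear algorithms cease to exist. Other recent approaches to eigenvectors sample whole columns of a matrix [3] or use Feynman–Kac particles [22].

In this paper we locate that point. The comparison scale is the smallest rate $\Lambda$ at which a walk escapes from a small set. Eigenvectors below $\frac34\Lambda$ are accessible on every graph, and those above it need not be. The constant has the same origin in both bounds: $\frac34\Lambda$ is the guaranteed decay rate of the heat kernel in $\ell^{4/3}$, and the hyperbolic plane attains it.

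Section 2 states the results. Section 3 constructs the walk system, and Section 4 extracts eigenvectors from it. Section 5 constructs the hard graphs, using an indistinguishability result proved in Appendix A. Section 6 treats reversible chains, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Basic notations

Let $L$ be the combinatorial Laplacian of a weighted undirected graph on $N$ nodes. Its eigenvalues are $0=\lambda_1\le\lambda_2\le\cdots$, with orthonormal eigenvectors $v_1,v_2,\dots$, where $v_1$ is constant. We write $\|\cdot\|$ for the Euclidean or operator norm. Between matrices, $\le$ is entrywise and $\preceq$ is the semidefinite order. The *spectral profile* is
$$\Lambda(M)=\min\{g^TLg:\ \|g\|=1,\ |\operatorname{supp}g|\le M\}.$$
See [12, 1] for its connections with mixing and with the number of small eigenvalues.

We use the matrix Bernstein inequality [20]. If $X_i$ are independent centered symmetric $d\times d$ matrices with $\|X_i\|\le a$ and $\|\sum\mathbb EX_i^2\|\le\sigma^2$, then
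$$\mathbb P\Big(\Big\|\sum X_i\Big\|>x\Big)\le2d\exp\Big(-\frac{x^2}{2\sigma^2+2ax/3}\Big).$$

### 2.2 Queries and main results

An algorithm is given $N$ and a number $\Lambda>0$. A *query* returns either a uniformly random node, or the position of a walker with generator $-L$, started at a chosen node and run for a chosen time at most $1/\Lambda$. A *$q$-query vector* is a random vector such that, after $q$ queries of preprocessing, any entry can be computed with $q$ more. We count queries. Our algorithm's other computations take polynomial time.

**Theorem 2.1.** *Fix $\eta\in(0,1)$ and $0<\varrho<3/4$. There are $c>0$ and an algorithm with the following guarantee on every graph with $\Lambda(N^\eta)\ge\Lambda$. It makes $N^{1-c}$ queries and returns numbers $\hat\lambda_j$ and vectors $\hat v_j$, whose entries at any given node can all be computed with $N^\eta$ further queries. With probability $1-o(1)$, for all $i,j$ with $\lambda_i,\lambda_j\le\varrho\Lambda$,*
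$$|\hat\lambda_j-\lambda_j|\le N^{-c}\Lambda,\qquad|\hat v_i^T\hat v_j-\delta_{ij}|\le N^{-c},\qquad\operatorname{dist}\big(\hat v_j,\ker(L-\lambda_j)\big)\le N^{-c}/g_j,$$
*where $g_j=\min\{1,\ \min_{\lambda_l\ne\lambda_j}|\lambda_l-\lambda_j|/\Lambda\}$.*

**Corollary 2.2.** *The same conclusions hold for $v_1,\dots,v_k$ if the profile condition is replaced by*
$$\lambda_k\le\varrho\Lambda,\qquad\lambda_{k+1}\ge\Lambda,\qquad\max_x\sum_{j\le k}v_j(x)^2\le N^{-2\eta}.$$

*Proof.* A unit vector supported on $N^\eta$ nodes has squared projection at most $N^{-\eta}$ on $v_1,\dots,v_k$. Hence $\Lambda(N^\eta)\ge(1-N^{-\eta})\Lambda$. Apply Theorem 2.1 with $\Lambda$ slightly smaller and $\varrho$ slightly larger. ∎

Some delocalization is unavoidable, since $N^{1-c}$ queries will usually miss a weakly attached set of $N^{o(1)}$ nodes.

**Theorem 2.3.** *Fix $\varrho\in(3/4,1)$. There are $\delta,\Lambda>0$ and, for infinitely many $N$, random weighted graphs $\mathcal G^0,\mathcal G^1$ on $N$ nodes, with bounded degrees and weights, such that for every $c>0$:*

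1. *With probability $1-o(1)$, both satisfy $\Lambda(\delta N)\ge\Lambda$, while $\lambda_2(\mathcal G^0)\ge\Lambda$ and $\lambda_2(\mathcal G^1)\le\varrho\Lambda$.*
2. *Every algorithm making $N^{1-c}$ queries distinguishes them with advantage $o(1)$.*
3. *On $\mathcal G^1$, every $N^{1-c}$-query vector $f\in[-1,1]^N$ satisfies $f^Tv_2/\sqrt N\to0$ in probability. Every $N^{1-c}$-query vector is at distance at least $\delta$ from $\pm v_2$ with probability $1-o(1)$.*

*These statements remain true if a query may read an entire row of $L$.*

Theorem 2.3 covers every rule for killing, branching and relocating walkers, including that of [9].

## 3 A multi-walk, interacting process

We work in discrete time. Let $P$ be a symmetric stochastic matrix, and let a query be a uniform node or one step of $P$. Put $M=N^\eta$ and assume, for a constant $\mu\in(0,1)$, that
$$g^TPg\le\mu\|g\|^2\quad\text{whenever }|\operatorname{supp}g|\le M.\tag{1}$$
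Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $P$, and define
$$\kappa=\sqrt{\mu(1+\mu)/2}.$$

**Theorem 3.1.** *Fix $\nu_0\in(\kappa,1)$. For some $c=c(\eta,\mu,\nu_0)>0$, an algorithm with the query bounds of Theorem 2.1 returns $\hat\mu_j,\hat v_j$ such that, with probability $1-o(1)$, the quantities*
$$|\hat\mu_j-\mu_j|,\qquad|\hat v_i^T\hat v_j-\delta_{ij}|,\qquad\|P\hat v_j-\mu_j\hat v_j\|$$
*are at most $N^{-c}$ whenever $\mu_i,\mu_j\ge\nu_0$.*

This section and the next prove Theorem 3.1. Fix $\nu\in(\kappa,\nu_0)$, and let $\Pi$ project on the eigenvectors with eigenvalue at least $\nu$. Put $\gamma_0=4\log(1/\nu)$, and fix $\beta>0$ with $\kappa e^{6\beta}\le\nu$ and $5\beta\le\gamma_0$. Let
$$t=\lfloor\delta\log N\rfloor,\qquad b=\log^2N.$$
The small constant $\delta$ is chosen last, and constants written $C,c_0,c_1$ do not depend on it. In these two sections, "with high probability" means with probability $1-N^{-\omega(1)}$.

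### 3.1 Decay of the walk in $\ell^{4/3}$

The first lemma rests on a discrete form of the Stroock–Varopoulos inequality [21].

**Lemma 3.2.** *Let $p\in\{4/3,2\}$, let $g\ge0$ be supported on at most $\sqrt M$ nodes, and let $1\le T\le\frac\kappa8\log M$. Then $\|P^Tg\|_p\le6\sqrt T\kappa^T\|g\|_p$.*

*Proof.* We claim that every $u\ge0$ supported on at most $M$ nodes satisfies
$$(u^{p-1})^TPu\le\kappa\|u\|_p^p.\tag{2}$$
For $p=2$, this follows from $\mu\le\kappa$. For $p=4/3$, write $u=h^3$ and $S=\sum h_x^4$. By symmetry, Cauchy–Schwarz, and (1) applied to $h^2$,
$$h^TPh^3=\sum_{x,y}P_{xy}h_xh_y\frac{h_x^2+h_y^2}2\le(\mu S)^{1/2}\Big(\frac{S+\mu S}2\Big)^{1/2}=\kappa S.$$

Let $f_s=e^{sP}g$ and $u_s=(f_s-e^s\|g\|_1/M)_+$. The support of $u_s$ has at most $M$ nodes, and
$$\frac d{ds}\|u_s\|_p^p\le p\,(u_s^{p-1})^TPu_s.$$
Thus $\|u_s\|_p\le e^{\kappa s}\|g\|_p$ by (2). The remainder satisfies
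$$\|f_s-u_s\|_p\le e^s\|g\|_1M^{1/p-1}\le e^sM^{-1/8}\|g\|_p.$$
At $s=T/\kappa$ we obtain $\|f_s\|_p\le2e^T\|g\|_p$. Finally, $P^T\le T!\,s^{-T}e^{sP}$ and $T!\le e\sqrt T(T/e)^T$. ∎

Consequently, for such $g$, for $t\le T\le Ct$, and for large $N$,
$$b^C\|(P/\nu)^Tg\|_p\le e^{-5\beta T}\|g\|_p.\tag{3}$$

### 3.2 The first generation of walkers

Each node has its own random seed. Its walks are run only when needed, and the results are stored.

Put $R=\nu^{-5t}$. From $x$, launch a Poisson($R$) number of $t$-step walks, and let $Y_{xz}$ count those ending at $z$. The $Y_{xz}$ are independent Poisson variables with means $RP^t_{xz}$. Matrix Bernstein, applied to the symmetric dilation and passed to the Poisson limit, gives
$$\|Y/R-P^t\|\le R^{-1/2}\log N\le\nu^{2t}\tag{4}$$
with high probability.

Write $Y=Y'+Y''$, where $Y'$ keeps the entries larger than $b$. Define the matrix of meetings
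$$B=\nu^{8t}\big(Y'Y'^T+Y''Y''^T-\operatorname{diag}(Y''Y''^T)\big).$$
With high probability, a sum of independent Poisson or Bernoulli variables of mean $a$ is at most $2a+b/2$. We may therefore assume that:

- all row and column sums of $Y$ are at most $3R$;
- $Y'\le4RP^t$;
- distinct rows $x,y$ of $Y$ share at most $2R^2P^{2t}_{xy}+b/2$ nonzero positions.

It follows that $B_{xy}\le b^3\nu^{8t}(R^2P^{2t}_{xy}+1)$. Also, by (4), every unit vector $w$ satisfies
$$w^TBw\ge\nu^{8t}\big(\tfrac12\|Y^Tw\|^2-3Rb\big)\ge\tfrac12\big(\|\Pi w\|-\nu^t\big)_+^2-3b\nu^{3t}.\tag{5}$$

Split $B=A_0+K_0$, where $A_0$ keeps the entries larger than $2b^3\nu^{8t}$. At these entries $P^{2t}_{xy}>R^{-2}$. With $T_0=2t$, we get $A_0\le2b^3(P/\nu)^{T_0}$, and the nonzero entries of $A_0$ are at least $e^{-\gamma_0T_0}$.

To compute row $x$ of $A_0$, run $R^2b$ further walks of length $2t$ from $x$. With high probability they hit every $y$ with $P^{2t}_{xy}>R^{-2}$. Then reveal the rows of $Y$ at $x$ and at these endpoints. The cost is $O(R^3bt)\le e^{2\gamma_0T_0}$.

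### 3.3 Branching, merging and killing

Put $m=\lceil3\gamma_0/\beta\rceil$, $T_i=(2m)^iT_0$ and $\gamma_i=\gamma_0-i\beta$. Let $i_*$ be the first index with $\gamma_{i_*}<5\beta$. For $i<i_*$, split
$$A_i^{2m}=A_{i+1}+K_{i+1},\tag{6}$$
where $A_{i+1}$ keeps the entries that are at least $e^{-\gamma_{i+1}T_{i+1}}$.

In words, weighted walkers branch according to $A_i$ for $2m$ rounds and merge whenever they meet. A merged walker survives only if its weight exceeds a threshold. Such truncation is familiar from local partitioning [19]. Here the threshold per unit time rises in each generation until nobody survives, and the useful information lies in the discarded parts $K_i$.

**Proposition 3.3.** *There are $c_0,c_1>0$ such that, with $\varepsilon=e^{-c_0t}$ and $\zeta=e^{-c_1t}$, the symmetric nonnegative matrices $K_0,\dots,K_{i_*}$ have the following properties with high probability.*

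1. *Each row has at most $e^{Ct}$ nonzero entries. Each node has a sketch, computable with $R_i\le e^{Ct}$ queries, and $K_i(x,y)$ is determined by the sketches of $x$ and $y$.*
2. *All entries and squared row norms of $K_i$ are at most an explicit number $\rho_i$ with $\rho_iR_i\le\varepsilon^2$.*
3. *Every principal submatrix of $K_i$ of size at most $\sqrt M$ has squared norm at most $\varepsilon$.*
4. *If a unit vector $w$ has $\|K_iw\|\le3\varepsilon^{1/4}$ for all $i$, then $\|\Pi w\|\le\zeta$.*

*Proof.* For $K_0$, the sketch is the row of $Y$, so $R_0=3Rt$. A row of $K_0$ has at most $9R^2$ nonzero entries, each at most $2b^3\nu^{8t}$, with sum at most $9\nu^{-2t}$. We may take $\rho_0=18b^3\nu^{6t}$, and then $\rho_0R_0=54tb^3\nu^t$. Since $K_0\le\nu^{8t}YY^T$, (3) and (4) bound the norms of its small principal submatrices by $(e^{-5\beta t}+\nu^t)^2$.

By induction, $A_i^l\le b^C(P/\nu)^{lT_i}$ for $l\le2m$. Thus (3) gives property 3 for $K_{i+1}$, and shows that the rows of $A_i^l$ have $\ell^{4/3}$ norm at most $e^{-5\beta lT_i}$. Their nonzero entries are at least $e^{-\gamma_ilT_i}$, so each row has at most $e^{\frac43\gamma_ilT_i}$ of them.

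If a row of $A_i$ costs at most $e^{2\gamma_0T_i}$ queries, a row of $A_{i+1}$ therefore costs at most
$$2m\exp\big(2\gamma_0T_i+\tfrac43\gamma_iT_{i+1}\big)\le e^{2\gamma_0T_{i+1}}.$$
So this cost bound holds for all $i$.

For $K_{i+1}$, use the row of $A_i^m$ as the sketch. Since $2\gamma_0T_i\le\beta T_{i+1}/3$, we may take
$$R_{i+1}=m\exp\big((\tfrac23\gamma_i+\tfrac13\beta)T_{i+1}\big),\qquad\rho_{i+1}=\exp\big(-(\tfrac23\gamma_{i+1}+\tfrac43\beta)T_{i+1}\big).$$
The squared row norms are at most $\rho_{i+1}$ because $\|u\|_2^2\le\|u\|_\infty^{2/3}\|u\|_{4/3}^{4/3}$. The entries are at most $\rho_{i+1}$ because $\gamma_{i+1}\ge4\beta$. Moreover $\rho_{i+1}R_{i+1}=me^{-\beta T_{i+1}/3}$. This proves properties 1–3 for small $c_0$.

All entries of $A_{i_*}$ are at most $e^{-5\beta T_{i_*}}$, which is below its threshold, so $A_{i_*}=0$. For $w$ as in property 4, Jensen's inequality and (6) give
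$$|w^TA_iw|^{2m}\le w^TA_i^{2m}w\le|w^TA_{i+1}w|+3\varepsilon^{1/4}.$$
Descending from $i_*$ shows that $w^TA_0w$, and hence $w^TBw$, is exponentially small in $t$. Now apply (5). ∎

## 4 From walkers back to eigenvectors

Property 2 allows us to sample each $K_i$ with sublinear cost. We cannot yet combine the generations, because the sample needed for $K_0$ is too large to be sketched for $K_{i_*}$. A power iteration within each sample removes this obstacle.

**Proposition 4.1.** *With $O(Nb\varepsilon)+e^{Ct}$ queries we can construct a matrix $W$ with $N$ rows, whose row $x$ is determined by the sketches of $x$. With high probability, its squared row norms are at most $\rho_*=\zeta^4/\max_iR_i$, and*
$$\|w\|=1,\quad\|W^Tw\|<1\quad\Longrightarrow\quad\|\Pi w\|\le\zeta.\tag{7}$$

*Proof.* Fix $i$ and drop it from the notation. Let $n=\lceil N\rho b/\varepsilon\rceil$. Let $S,S'$ be independent $N\times n$ matrices whose columns are $\sqrt{N/n}\,e_x$ for independent uniform nodes $x$. If $X$ has $N$ columns of squared norm at most $3\rho$, then with high probability
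$$\tfrac12(XX^T+\varepsilon I)\preceq XSS^TX^T+\varepsilon I\preceq2(XX^T+\varepsilon I).\tag{8}$$
This is matrix Bernstein after conjugation by $(XX^T+\varepsilon I)^{-1/2}$.

Put $D=KS$ and $H=D^TS'S'^TD$. Computing $H$ takes $2n$ sketches. Since the entries of $K$ are at most $\rho$, a scalar Chernoff bound shows that the squared row norms of $D$ are at most $3\rho$. For a constant $k$, define
$$W_i=\varepsilon^{-(k+1)/2}DH^k.$$

Suppose $\|w\|=1$ and $\|Kw\|>3\varepsilon^{1/4}$, and put $y=D^Tw$. By (8) for $K$, we have $\|y\|^2\ge4\sqrt\varepsilon$. Also $\|Dy\|\ge w^TDy=\|y\|^2$. By (8) for $D^T$ and $S'$,
$$y^THy\ge\tfrac12\|y\|^4-\tfrac\varepsilon2\|y\|^2\ge\sqrt\varepsilon\,\|y\|^2.$$
Hence $\|H^ky\|\ge\varepsilon^{k/2}\|y\|$, and so $\|W_i^Tw\|\ge1$.

Row $x$ of $DH^k$ is unchanged if $K$ is replaced by its restriction $K'$ to the nodes within $2k+1$ steps of $x$ in the support graph of $K$. For small $\delta$ there are at most $\sqrt M$ such nodes, so $\|K'\|^2\le\varepsilon$. Two applications of (8) give $\|S'^TK'S\|^2\le7\varepsilon$, simultaneously for all $x$. The squared row norms of $W_i$ are therefore at most $3\cdot7^{2k}\varepsilon^{k-1}$.

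Let $W=[W_0,\dots,W_{i_*}]$. A large $k$, independent of $\delta$, gives the row bound. Property 4 gives (7). ∎

*Proof (Theorem 3.1).* We apply the Rayleigh–Ritz method. Let $G=W^TW+\zeta I$. Sample $\lceil N\rho_*\zeta^{-3}b\rceil$ pairs $(x,y)$, with $x$ uniform and $y\sim P(x,\cdot)$, and compute the corresponding rows $W_x,W_y$. This costs $O(Nb\zeta)+e^{Ct}$ queries.

Let $\hat G$ be $\zeta I$ plus the empirical mean of $NW_x^TW_x$. Let $\hat P$ be the symmetrized empirical mean of $NW_x^TW_y$. After conjugation by $G^{-1/2}$, the summands have norm and second moment at most $N\rho_*/\zeta$. Matrix Bernstein shows that both estimates have error $O(\zeta)$ in these coordinates.

Put $J=W\hat G^{-1/2}$ and $\hat T=\hat G^{-1/2}\hat P\hat G^{-1/2}$. In operator norm,
$$\hat T=J^TPJ+O(\zeta),\qquad JJ^T=I-\zeta(WW^T+\zeta I)^{-1}+O(\zeta).$$
The algorithm returns the ordered eigenvalues $\hat\mu_j$ of $\hat T$, and $\hat v_j=Ju_j$ for its orthonormal eigenvectors $u_j$.

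Write $J=FU$, where $F=(JJ^T)^{1/2}$ and $U$ is a partial isometry. Splitting the spectrum of $WW^T$ at $1$ and using (7) gives $\|(F-I)\Pi\|=O(\zeta)$. Also $\|F\|\le1+O(\zeta)$. Therefore
$$FPF=P\Pi+P'+O(\zeta),$$
where $P'=(I-\Pi)FP(I-\Pi)F(I-\Pi)$ acts on $\ker\Pi$ and satisfies $P'\preceq(\nu+O(\zeta))I$.

The matrices $FPF$ and $J^TPJ$ have the same nonzero eigenvalues. Weyl's inequality gives $\hat\mu_j=\mu_j+O(\zeta)$ when $\mu_j\ge\nu_0$. For these $j$, the vector $u_j$ is within $O(\zeta)$ of the range of $J^T$, on which $U$ is an isometry. Further, $FPF\,Uu_j=\mu_jUu_j+O(\zeta)$. Since $\nu_0>\nu$, this forces $\|(I-\Pi)Uu_j\|=O(\zeta)$. Thus $\hat v_j=Uu_j+O(\zeta)$ and $P\hat v_j=\mu_j\hat v_j+O(\zeta)$.

Finally choose $\delta$ small. Then $\varepsilon$ and $\zeta$ are negative powers of $N$, and $e^{Ct}\le\min(N^\eta,\sqrt N)$. ∎

*Proof (Theorem 2.1).* We use the standard passage from the profile to the semigroup [12]. For $g\ge0$, the vector $h=(g-\|g\|_1/M)_+$ is supported on at most $M$ nodes, so
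$$g^TLg\ge h^TLh\ge\Lambda\big(\|g\|^2-2\|g\|_1^2/M\big).$$
Let $P=e^{-\tau L/\Lambda}$. Integrating this inequality along $e^{-sL}g$ gives
$$g^TPg\le e^{-\tau}\|g\|^2+2\|g\|_1^2/M.$$
Hence (1) holds for large $N$, with $\eta/2$ in place of $\eta$ and any constant $\mu>e^{-\tau}$. Now
$$\sqrt{e^{-\tau}(1+e^{-\tau})/2}=1-\tfrac34\tau+O(\tau^2)<e^{-\varrho\tau}$$
for small $\tau$. Apply Theorem 3.1 with $\nu_0=e^{-\varrho\tau}$, and put $\hat\lambda_j=-(\Lambda/\tau)\log\hat\mu_j$. Every eigenvalue of $P$ other than $\mu_j$ is at distance $\Omega(g_j)$ from it. The theorem follows after decreasing $c$. ∎

## 5 Above three quarters

We glue ideal hyperbolic triangles along a random cubic graph, as in [5]. Random surfaces of this kind have spectral gap close to $1/4$ (compare [15]). We will plant an eigenvalue $s(1-s)$ and show that it is undetectable when $s>1/4$. At $s=1/4$ this eigenvalue is $3/16=\frac34\cdot\frac14$.

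### 5.1 Cubic graphs with hidden labels

A *label system* is a finite set $\mathcal S$ in which each label has an $i$-type, for each color $i\in\{1,2,3\}$. The $i$-types carry an involution $e\mapsto\bar e$, and equally many labels have types $e$ and $\bar e$. Let $T_i$ be the Markov kernel that sends a label of $i$-type $e$ to a uniform label of $i$-type $\bar e$.

Let $\Gamma=\mathbb Z_2*\mathbb Z_2*\mathbb Z_2$, viewed as the set of reduced words in the three colors. Write $T_\gamma$ for the product of the kernels along $\gamma$, and $\|T_\gamma\|_0$ for its norm on mean-zero functions.

Let $n$ be a multiple of $2|\mathcal S|$. The graph $G^0$ is the union of three independent uniform perfect matchings on $n$ vertices. To form $G^1$, assign labels at random, using each equally often. Then, independently for each color, choose a uniform perfect matching that joins conjugate types. Colors are visible and labels are hidden.

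**Proposition 5.1** (Proof in Appendix A). *Suppose $\sum_{\gamma\in\Gamma}\|T_\gamma\|_0^4<\infty$. For every $c>0$, any algorithm making $n^{1-c}$ adaptive neighbor queries distinguishes $G^0$ from $G^1$ with advantage $o(1)$.*

### 5.2 A discretized hyperbolic Brownian motion

Choose $s\in(1/4,1/2)$, $\tau>0$ and numbers $\mu,\nu$ with
$$e^{-\tau/4}<\mu<\nu<e^{-\tau s(1-s)},\qquad1-\nu\le\varrho(1-\mu).\tag{9}$$
This is possible with $s$ near $1/4$ and $\tau$ small.

Let $B_t$ be the diffusion generated by the Laplacian of the hyperbolic plane $\mathbb H$, and let $d$ be the hyperbolic distance. The semigroup has $L^2$ norm $e^{-t/4}$. The spherical function
$$\phi(r)=\frac1\pi\int_0^\pi\big(e^r\sin^2(\alpha/2)+e^{-r}\cos^2(\alpha/2)\big)^{-s}d\alpha$$
satisfies $\mathbb E\phi(d(B_0,B_t))=e^{-s(1-s)t}$. Since $s<1/2$, we have $\phi(r)\le Ce^{-sr}$. We can therefore fix an odd $k$ with
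$$\mathbb Ee^{-s\,d(B_0,B_{k\tau})}>\nu^k.\tag{10}$$

Let $\Delta$ be the ideal triangle with vertices $0,1,\infty$. The reflections in its sides generate $\Gamma$, and the tiles $\gamma\Delta$ form the Farey tessellation. Partition $\Delta$ into a finite set $\mathcal A$ of cells of equal area. In each cell $a$, choose a point $z_a$ lying on no geodesic with both endpoints in $\mathbb Q\cup\{\infty\}$. Let $o$ be one of these points.

Let $P_\Gamma(a,\gamma a')$ be the probability that $B_\tau\in\gamma a'$ when $B_0$ is uniform in $a$. Move the probabilities with $|\gamma|>r_0$ to the diagonal, and extend by $\Gamma$-invariance. This kernel is symmetric and stochastic. Before truncation it is a compression of the heat semigroup, and the truncation error tends to zero in norm as $r_0\to\infty$.

As the cells shrink on compact sets and $r_0\to\infty$, the chain started from a uniform cell of $\Delta$ converges in law to $(B_{j\tau})_{j\le k}$. By (10), we can arrange that
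$$\|P_\Gamma\|<\mu,\qquad\frac1{|\mathcal A|}\sum_{a,a',\gamma}P_\Gamma^k(a,\gamma a')\,e^{-s\,d(z_a,\gamma z_{a'})}>\nu^k.\tag{11}$$
We can also arrange that the quotient chain on $\mathcal A$ has norm less than $\mu$ on mean-zero functions. Indeed, the double of $\Delta$ is the thrice-punctured sphere, which has no spectrum in $(0,1/4)$ (see [16]).

A properly edge-colored cubic graph $G$ now defines a symmetric stochastic matrix $P$ on $V(G)\times\mathcal A$. From $(u,a)$, choose $(\gamma,a')$ with probability $P_\Gamma(a,\gamma a')$ and move to $(u\gamma,a')$. Put $L=I-P$, $\Lambda=1-\mu$ and $N=n|\mathcal A|$. Let $\mathcal G^0,\mathcal G^1$ be the weighted graphs obtained from $G^0,G^1$. It remains to choose the labels.

### 5.3 Random walls

By Crofton's formula, there is an invariant measure $\mathcal L$ on geodesics under which those crossing a segment have measure equal to its length. Flipping a sign across a Poisson family of geodesics therefore produces the correlation $e^{-sd}$ (see [17]). We approximate this field using finitely many labels.

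**Lemma 5.2.** *There are a label system with $\sum_\gamma\|T_\gamma\|_0^4<\infty$ and mean-zero functions $f_a:\mathcal S\to\{\pm1\}$ such that*
$$\frac1{|\mathcal A|}\sum_{a,a',\gamma}P_\Gamma^k(a,\gamma a')\,\mathbb E[f_a\,T_\gamma f_{a'}]>\nu^k.\tag{12}$$

*Proof.* **Step 1: approximating $\mathcal L$.** The geodesic flow on the thrice-punctured sphere is ergodic. Hence the vertical ray down to some irrational $\xi$ equidistributes. Take rationals with $|\xi-p/q|<q^{-2}$ and $q\to\infty$, and let $\ell$ be the geodesic from $\infty$ to $p/q$.

At height $y$, the line $\ell$ is within distance $q^{-2}/y$ of the ray. Above height $1$ and below height $q^{-2}$, it runs straight into a cusp. Thus its projected arc length, divided by $2\log q$, converges vaguely to the normalized Liouville measure. Lifting, we obtain weights $a_\ell>0$ such that $a_\ell\sum_\gamma\delta_{\gamma\ell}\to\mathcal L$ vaguely.

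**Step 2: the wall distance.** Fix a large $H$. To each $\gamma\in\Gamma$ attach four *walls*: the geodesic $\gamma\ell$, with weight $a_\ell$, and the three sides of $\gamma\Delta$, with weight $1/(2H)$ each. Since $\ell$ crosses finitely many tiles, finitely many walls meet any tile. Let $d_W(x,y)$ be the total weight of the walls separating $x$ and $y$. As $q\to\infty$,
$$d_W(z_a,\gamma z_{a'})\to d(z_a,\gamma z_{a'})+|\gamma|/H.\tag{13}$$

We claim that, for large $q$ and all $\gamma$,
$$d_W(o,\gamma o)\ge(1-3/H)\,d(o,\gamma o)-3/H.\tag{14}$$
Consider the horoball $\{\operatorname{Im}z>H\}$ and its images under the modular group. They are more than one unit apart, and their complement is compact modulo $\Gamma$. By compactness and Step 1, for large $q$, every segment of length $l\le1$ in this complement crosses walls of total weight at least $l-1/H$.

An excursion of length $l$ into $\{\operatorname{Im}z>H\}$ has horizontal displacement $2H\sinh(l/2)\ge Hl$. It crosses at least $Hl-1$ sides, and so it too crosses weight at least $l-1/H$. The same holds in every horoball. The geodesic from $o$ to $\gamma o$ splits into at most $3d(o,\gamma o)+3$ pieces of these two kinds, and it crosses each wall at most once. This proves (14).

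Choose $H$ with $4s(1-3/H)>1$. The series $\sum_\gamma e^{-a\,d(o,\gamma o)}$ converges for every $a>1$, so
$$\sum_\gamma e^{-4s\,d_W(o,\gamma o)}<\infty.\tag{15}$$
By (13), taking $H$ and then $q$ large also makes (11) hold with $d_W$ in place of $d$.

**Step 3: the labels.** Activate the walls independently, a wall of weight $a$ with probability $(1-e^{-sa})/2$. After an arbitrarily small increase of the weights, these probabilities are rational. The states of the four walls attached to $g$ are then determined by a variable $U_g$, where the $U_g$ are independent and uniform on a finite set.

Let $\sigma(o)$ be an independent uniform sign, and let $\sigma$ change sign across each active wall. Then
$$\mathbb E\,\sigma(x)\sigma(y)=e^{-s\,d_W(x,y)}.$$
Choose $r$ such that all walls meeting $\Delta$ or a neighboring tile are attached to words of length less than $r$. Define
$$X_\gamma=\big(\sigma(\gamma o),\ (U_{\gamma g})_{|g|\le r}\big).$$
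This label is uniform on a finite set $\mathcal S$. Its $i$-type consists of the signs at $\gamma o$ and $\gamma io$, together with the variables $U$ shared by $X_\gamma$ and $X_{\gamma i}$. Conjugation reads the same data from the other end of the edge.

Given all labels on the $\gamma$ side of that edge, $X_{\gamma i}$ is uniform subject to its type. So the labels form a Markov chain on the tree with kernels $T_i$. The sign $\sigma(\gamma z_a)$ is a mean-zero function $f_a$ of $X_\gamma$, which gives (12).

For $|\gamma|>2r$, the blocks of variables $U$ in the labels at the identity and at $\gamma$ are independent. The sign $\sigma(o)\sigma(\gamma o)$ is a product of a function of each block and an independent sign of mean at most $Ce^{-s\,d_W(o,\gamma o)}$. Splitting functions into parts even and odd in the sign gives $\|T_\gamma\|_0\le Ce^{-s\,d_W(o,\gamma o)}$. Now use (15). ∎

### 5.4 Proof of Theorem 2.3

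*The eigenvalues.* Bordenave and Collins [4, Theorems 2 and 3] prove that independent uniform matchings are strongly asymptotically free on the complement of the constants. That is, the norm there of any fixed polynomial in them, with matrix coefficients, converges in probability to its norm in the regular representation of $\Gamma$. With (11) and the bound on the quotient chain, this places all nontrivial eigenvalues of $P$ for $G^0$ in $[-\mu,\mu]$ with probability $1-o(1)$.

For $G^1$, put $f(u,a)=f_a(X_u)$, which is orthogonal to the constants. The labeled neighborhoods of two random vertices converge to independent copies of the tree chain. Hence $f^TP^kf/N$ converges in probability to the left side of (12). Since $k$ is odd, $\mu_2\ge\nu$ with probability $1-o(1)$. By (9), $\lambda_2\le\varrho\Lambda$.

*Small sets.* Fix $\epsilon>0$. In either model, for $j\le\delta'n$ with $\delta'$ small, the expected number of $j$-sets spanning more than $(1+\epsilon)j$ edges is at most
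$$(en/j)^j\,2^{3j}\,(Cj/n)^{(1+\epsilon)j}\le\big(C'(j/n)^\epsilon\big)^j.$$
The sum over $j\le\delta'n$ is $o(1)$, so we may assume there is no such set.

Let $g\ge0$ be supported on at most $\delta_0N$ states. Let $V'$ be the $r_0$-neighborhood of the corresponding vertices, with $\delta_0$ small enough that $|V'|\le\delta'n$. By Hall's theorem, each edge inside $V'$ can send mass $1/(1+\epsilon)$ to its endpoints so that no vertex receives more than $1$. This fractional bipartite matching is a mixture of matchings. We obtain a random subgraph that contains each edge with probability $1/(1+\epsilon)$ and has at most one cycle in each component.

Each component embeds in the Schreier graph of a cyclic, possibly trivial, subgroup of $\Gamma$. Such subgroups are amenable, so the corresponding operator has norm at most $\|P_\Gamma\|$ [2, Appendices F and G]. Each term of $g^TPg$ uses a path of at most $r_0$ edges, which survives with probability at least $1-r_0\epsilon$. Therefore
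$$(1-r_0\epsilon)\,g^TPg\le\|P_\Gamma\|\,\|g\|^2.$$
For small $\epsilon$ this gives $\Lambda(\delta_0N)\ge\Lambda$, and proves statement 1.

*Hardness.* A row of $L$ takes a bounded number of neighbor queries. With probability $1-o(1)$, each walk query reads $O(\log N)$ rows. Statement 2 thus follows from Proposition 5.1.

Suppose an $N^{1-c}$-query vector $f\in[-1,1]^N$ has $|f^Tv_2|\ge a\sqrt N$ with probability at least $a>0$, along a subsequence. On this event the statistic
$$N^{-1}f^TP^{2t}f-\Big(N^{-1}\sum_xf_x\Big)^2$$
is at least $a^2\nu^{2t}$. On $\mathcal G^0$ it is at most $\mu^{2t}$. For a large constant $t$ these values are separated, and the statistic can be estimated from $O(\log N)$ entries of $f$. This contradicts statement 2.

Finally, let $v'$ keep the entries of $v_2$ of modulus at most $(\delta_0N)^{-1/2}$. The other entries occupy at most $\delta_0N$ states, so $\nu\le v_2^TPv_2\le\mu+3\|v'\|$. If $f$ is obtained by clipping $\sqrt{\delta_0N}\,\hat v$ to $[-1,1]$, then
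$$f^Tv_2/\sqrt N\ge\sqrt{\delta_0}\,\big(\|v'\|^2-\|\hat v-v_2\|\big).$$
The same holds for $-v_2$. Statement 3 follows with $\delta=\min\{\delta_0,(\nu-\mu)^2/18\}$. ∎

## 6 Extensions to reversible Markov chains

Let $P$ be reversible with respect to positive integer weights $d(x)$. Suppose we can read these weights and sample nodes in proportion to them. Split $x$ into $d(x)$ copies, and move from a copy of $x$ to each copy of $y$ with probability $P(x,y)/d(y)$.

The new kernel is symmetric and has the same nonzero eigenvalues. The corresponding eigenvectors are the right eigenvectors of $P$, repeated on the copies. Averaging over copies shows that (1), taken in $\ell^2(d)$, passes to the new kernel. Thus Theorem 3.1 applies with $\sum_xd(x)$ in place of $N$. For the random walk Laplacian and the normalized Laplacian of a graph with edge set $E$, the cost is $O(|E|^{1-c})$ queries.

## 7 Concluding remarks

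Interacting walkers can recover the whole spectrum below $\frac34\Lambda$ from a polynomially small part of any graph, and no method can guarantee more.

The exponent $c$ in our proof is very small, and we have not bounded the running time by the number of queries. We also have not controlled $\lambda_3(\mathcal G^1)$. So the constant $3/4$ is proved optimal in Theorem 2.1, but not in the narrower setting of Corollary 2.2. It remains open whether the original process of [9], with a suitable estimator, reaches the threshold.

## A Proof of Proposition 5.1

As in [7], we study Fourier coefficients of the hidden labels. To handle adaptivity, we dominate all of them at once by sums over weighted subgraphs. Notation here is independent of Sections 3 and 4.

### A.1 The exploration

We may assume the algorithm is deterministic. We reveal $G^1$ using two operations.

- **Growth.** Create a vertex $y$. It is either a root with a uniform label, or a child of $u$ along color $i$, with label drawn from $T_i(X_u,\cdot)$.
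- **Location.** Choose a uniform vertex of $G^1$ with label $X_y$. If it is new, identify it with $y$. If it is a previously seen vertex $w$, add a *collision edge* $yw$. In that case $y$ remains a leaf of the forest.

To find an unknown $i$-neighbor of $u$, grow and locate children until the located vertex differs from $u$ and is not yet matched in color $i$. This is rejection sampling of the uniform matching. Roots supply random vertices and, by symmetry, vertices with unseen names.

Allow $r$ attempts per query, where $r$ is a large constant. The cap is reached with probability $o(1)$. At most $q=n^{1-\epsilon}$ vertices are created, for some $\epsilon>0$, and each has at most $3r$ children.

The *history* consists of the forest and the collision edges. Given the labels, a location step hits a seen vertex $w$ with probability
$$\frac{1+\chi(X_y,X_w)}n,\qquad\chi(x,x')=|\mathcal S|\,\mathbf 1_{x=x'}-1.$$
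The function $\chi$ has mean zero in each variable. The graph $G^0$ is the case $\chi=0$. Let $\mathbb P_0,\mathbb P_1$ be the two laws of the history.

### A.2 Test functions and weights

Choose $h\ge2$ and $\epsilon_0>0$ with $\sum_{|\gamma|=h}(\|T_\gamma\|_0+\epsilon_0)^4<1$. Let $\theta<1$ be close to $1$. For a vertex $y$, let $\gamma(y)$ be the word formed by the last $(\operatorname{depth}(y)\bmod h)$ edges leading to it. On mean-zero functions, put $\|f\|_y=\|f\|$ if this word is empty, and otherwise
$$\|f\|_y=\theta^{-|\gamma(y)|}\big(\|T_{\gamma(y)}f\|+\epsilon_0\|f\|\big).$$

For a forest edge $e$ of color $i$ from $u$ to its child $y$, we then have $\|T_if\|_u\le\theta_e\|f\|_y$. Here $\theta_e=\theta$, unless $e$ completes a block $\gamma$ of length $h$, in which case $\theta_e=\theta^{1-h}(\|T_\gamma\|_0+\epsilon_0)$. The product of the $\theta_e$ over that block is $\|T_\gamma\|_0+\epsilon_0$. Fix $a>1$ so close to $1$ that
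$$a^5\theta_e^2<1\ \text{ for all }e,\qquad a^{10h}\sum_{|\gamma|=h}(\|T_\gamma\|_0+\epsilon_0)^4<1.\tag{16}$$

For each of these finitely many norms, take a fine finite net $\mathcal D_y$ of the sphere of radius $\epsilon_1$. Write $\operatorname{co}$ for the symmetric convex hull. For small $\epsilon_1$,
$$T_i\mathcal D_y\subset a\theta_e\operatorname{co}(\mathcal D_u),\qquad\mathcal D_u\cdot\mathcal D_u\subset\operatorname{co}(\{1\}\cup\mathcal D_u).\tag{17}$$
The second inclusion holds because products have size $O(\epsilon_1^2)$.

An *index* $\alpha$ is a set $A$ of created vertices, called its support, together with a choice of $f_u\in\mathcal D_u$ for each $u\in A$. Define
$$Z_\alpha=\frac{d\mathbb P_1}{d\mathbb P_0}\cdot\mathbb E_1\Big[\prod_{u\in A}f_u(X_u)\ \Big|\ \text{history}\Big].$$
Thus $Z_\emptyset$ is the likelihood ratio.

Let $Q=n^\delta$, with $\delta>0$ small. Give a forest edge weight $a^3\theta_e^2$, and a collision edge weight $Q$. When $y$ is located, also add a *virtual edge* of weight $Q/n$ from $y$ to every previously seen vertex. Put
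$$F(A)=\sum_J(Q/n)^{|J|}\max_E\operatorname{wt}(E).$$
Here $J$ ranges over sets of virtual edges, and $\operatorname{wt}$ is the product of the edge weights. The maximum is over sets $E$ of forest and collision edges such that
$$\deg_{E\cup J}(u)+\mathbf 1_A(u)\ne1\quad\text{for all }u.$$
We call such configurations *admissible for $A$*. An empty maximum is zero.

Suppose $A$ and $B$ agree outside $\{u,w\}$, and $u,w\in A\cup B$. Then adding a new edge $uw$ turns a configuration admissible for $B$ into one admissible for $A$. We use this fact in both steps below.

### A.3 The comparison

**Lemma A.1.** *For a sufficiently large constant $m$, we have $\mathbb E_0[(Z_\emptyset^2/F(\emptyset))^m]\le1+o(1)$ at the end of the exploration.*

*Proof.* Put $\xi_\alpha=Z_\alpha^2/F(A)$, with $0/0=0$. The bounds below show inductively that $F(A)=0$ implies $Z_\alpha=0$. Define
$$\Psi=\sum_\alpha\xi_\alpha^m\prod_{u\in A}p_u,\qquad p_u=\frac{3r+1-\#\text{children of }u}n.$$
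Initially $\Psi=1$. It suffices to show that each operation multiplies $\mathbb E_0\Psi$ by at most $1+O(n^{-2})$.

*Growth.* Old values $\xi_\alpha$ do not change, and indices containing a new root have $Z_\alpha=0$. Suppose $y$ is a new child of $u$, and $y\in A$. By (17),
$$|Z_\alpha|\le a\theta_e\max_\beta|Z_\beta|,$$
where $\beta$ ranges over old indices that agree with $\alpha$ outside $\{u,y\}$ and whose support $B$ satisfies $u\in A\cup B$. Since $F(A)\ge a^3\theta_e^2F(B)$, we get $\xi_\alpha^m\le a^{-m}\sum_\beta\xi_\beta^m$.

Each $\beta$ is charged by boundedly many $\alpha$. If $u\in B$, the total coefficient charged is at most $Ca^{-m}n^{-1}\prod_{v\in B\setminus\{u\}}p_v$. For large $m$, this is offset by the decrease of $p_u$ by $1/n$. If $u\notin B$, then $A$ contains both $u$ and $y$, and the charge is $O(n^{-2})\prod_{v\in B}p_v$.

*Location.* Fix $\alpha$ and write $Z=Z_\alpha$. Let $Y_w$ be defined like $Z$, with the additional factor $\chi(X_y,X_w)$. Under $\mathbb P_0$, the increment of $Z$ equals $Y_w$ with probability $1/n$, for each of the $k$ seen vertices $w$. Otherwise it equals $-\sum_wY_w/(n-k)$. It has mean zero. Put $V=\sum_wY_w^2/n$. The square of the last increment is at most $V$.

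By (17), $Y_w$ is a combination, with bounded coefficients, of those $Z_\beta$ for which $\beta$ agrees with $\alpha$ outside $\{y,w\}$ and $y,w\in A\cup B$. Let $F_w$ be the largest $F(B)$ among them. Let $\xi_*$ be the largest $\xi_\beta$ among them, over all $w$. Then $Y_w^2\le C\xi_*F_w$. After the step, $F(A)$ is at least
$$\bar F=F(A)+\frac Qn\sum_wF_w,$$
and after a collision with $w$ it is also at least $QF_w$.

Let $S^2=Z^2+V$, and call a collision *large* if $|Y_w|>S$. Let $D$ be the increment, replaced by zero on large collisions. Then
$$|D|\le S,\qquad\mathbb ED^2\le2V,\qquad|\mathbb ED|\le V/S.$$
The binomial expansion gives
$$\mathbb E(Z+D)^{2m}\le Z^{2m}+C_mVS^{2m-2}\le(Z^2+C_mV)^m.$$
Moreover, $(Z^2+C_mV)/\bar F\le\max\{\xi_\alpha,\ C_m'\xi_*/Q\}$. After a large collision, the new value of $\xi_\alpha$ is at most $4Y_w^2/(QF_w)\le4C\xi_*/Q$. Hence the new value $\xi'_\alpha$ satisfies
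$$\mathbb E(\xi'_\alpha)^m\le\xi_\alpha^m+2(C_m''/Q)^m\xi_*^m.$$

Each $\beta$ occurs for $O(n)$ indices $\alpha$, and their coefficients in $\Psi$ are at most $n^2$ times its own. Summing over $\alpha$, with $m\delta\ge5$, finishes the proof. ∎

### A.4 Bounding the subgraph sum

**Lemma A.2.** *For small $\delta$, there is a deterministic sequence $\epsilon_n\to0$ such that $F(\emptyset)\le1+\epsilon_n$ with probability $1-o(1)$ under both laws.*

*Proof.* Subgraphs, paths and cycles here use only forest and collision edges. Under both laws, each specified collision has conditional probability at most $C/n$.

*Collisions are sparse.* Consider a connected subgraph with at most $3\log n$ edges, exactly $j$ of which are collisions. It has at most $j+1$ forest pieces. Specify each piece by the creation time of its top vertex and its shape, and then specify the colliding pairs. For fixed $j$, the expected number of such subgraphs is
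$$O\big(n^Cq^{j+1}(C\log^3n/n)^j\big),$$
with $C$ independent of $j$. This is $o(1)$ for a large constant $j=r_1$.

Any connected subgraph can be covered by short pieces of an Euler tour of its doubled edges. We may therefore assume that every connected subgraph with $l$ edges has at most $r_1(1+l/\log n)$ collisions, and that each vertex meets at most $r_1$ collision edges.

Define new weights $\omega$, equal to $a^4\theta_e^2$ on forest edges and $1/Q$ on collision edges. All are less than $1$. If $e^{2r_1\delta}\le a$, every connected subgraph $E$ satisfies
$$\operatorname{wt}(E)\le Q^{2r_1}\omega(E).\tag{18}$$

*Paths.* Including paths of length zero, we claim that
$$\sum_{\text{paths }\pi}(|\pi|+1)\,\omega(\pi)\le Cq,\qquad\max_y\sum_{\pi\text{ from }y}(|\pi|+1)\,\omega(\pi)^2\le C.\tag{19}$$
Multiply each edge weight by $a$ to absorb the length factors. Let $M_l(u,y)$ be the weight of the downward forest path from $u$ to $y$, if it has length $l$, and zero otherwise. Each vertex has at most one non-leaf child of each color, and downward paths spell reduced words. By (16), the squared row norms of $M_l$ decay exponentially in $l$.

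The rows of $M_l$ have disjoint supports, so $\|M_l\|$ also decays exponentially. This is the mechanism of Haagerup's inequality [14]. The matrix of forest path weights is entrywise at most $(\sum_lM_l)^T(\sum_lM_l)$, and so has bounded norm. In particular, its squared row norms are bounded. Each collision along a path contributes a factor $O(r_1/Q)$ to either estimate. Summing the geometric series proves (19).

*Cycles.* Every cycle is closed by a collision. As long as (19) holds, each location step increases $\sum_{\text{cycles }O}|O|\,\omega(O)^2$ by $O(1/n)$ in expectation. By Markov's inequality, we may assume that this sum is at most $n^{-\epsilon/2}$.

Let $\ell(z)$ be the largest $\omega$-weight of a cycle together with a path joining it to $z$. By (19), $\sum_z\ell(z)^2\le1$, and so $\sum_z\ell(z)\le\sqrt q$.

*Summation.* Fix $J$ with $j$ edges. Call its $k=2j$ endpoints, counted with multiplicity, *terminals*. Consider the components of an admissible $E$.

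- A nontrivial component with no terminal contains a cycle. By (18), its weight is at most $Q^{2r_1}n^{-\epsilon/4}\le1$. In particular, $J=\emptyset$ contributes exactly $1$.
- A component with one terminal $z$ has $\omega$-weight at most $\ell(z)$.
- In any other component, take a spanning tree. Pair the terminals by edge-disjoint paths in it, leaving out one terminal if their number is odd. Join that terminal to the nearest of these paths.

If this last joining path has $\omega$-weight at most $\sqrt{k/q}$, treat its terminal as a singleton of weight $\sqrt{k/q}$. Otherwise group it with the pair that it joins. We have now partitioned the terminals into singletons, pairs and triples, and $\operatorname{wt}(E)$ is at most $Q^{2r_1k}$ times the product of the block weights.

Put $U=C\sqrt q$. Summed over the positions of their terminals, these three kinds of block have total weights at most
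$$2\sqrt k\,U,\qquad U^2,\qquad U^3/\sqrt k.$$
For triples, the first bound in (19) counts the path and the attachment point. The second bounds the total weight of joining paths heavier than $\sqrt{k/q}$ by $C\sqrt{q/k}$.

Let $S_l$ be the sum over positions and partitions of $l\le k$ ordered terminals. Considering the block of the first terminal gives
$$S_l\le2\sqrt k\,US_{l-1}+kU^2S_{l-2}+k^{3/2}U^3S_{l-3}.$$
By induction, $S_l\le(3\sqrt k\,U)^l$. Therefore
$$F(\emptyset)\le1+\sum_{j\ge1}\frac{(Q/n)^j}{j!}\,Q^{4r_1j}(18jU^2)^j\le1+\sum_{j\ge1}\big(CQ^{1+4r_1}n^{-\epsilon}\big)^j.$$
For small $\delta$, this is $1+o(1)$. ∎

*Proof (Proposition 5.1).* Let $\mathcal E$ be the event of Lemma A.2, and put $Z=Z_\emptyset\mathbf 1_{\mathcal E}$. Then $\mathbb E_0Z=\mathbb P_1(\mathcal E)\to1$. By Lemma A.1, $\mathbb E_0Z^{2m}\le1+o(1)$, and so $\mathbb E_0Z^2\le1+o(1)$. Hence $\mathbb E_0(Z-1)^2\to0$, and the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ tends to zero. ∎
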